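# Stochastic Particle Flow without Condition Numbers for Self-Concordant Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic particle flow moves equally weighted particles by a Langevin diffusion preconditioned with the inverse Hessian of the negative log-posterior. It is the sampling counterpart of Newton's method, whose cost can be bounded from self-concordance alone. We construct a discrete-time flow with a guarantee of the same kind. The flow leaves the posterior invariant and contracts a Bregman transport cost, so it needs no warm start. For every $n$-dimensional posterior with a standard self-concordant potential, it turns an approximate mode into a sample with total-variation error $\varepsilon$, using $n^2\,\mathrm{polylog}(n/\varepsilon)$ evaluations of the potential, its gradient and its Hessian. Under strong self-concordance the count is nearly linear in $n$. For a Gaussian prior and scalar sensors with standard self-concordant negative log-likelihoods, $N$ nearly independent particles cost $\sqrt n+N$ dense Kalman updates up to logarithmic factors. This last count also starts from an approximate mode, and treats one-dimensional integrals and draws as unit operations. None of the bounds involves a condition number.

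## 1 Introduction

A Bayesian measurement update in many dimensions meets two obstacles.

* *Degeneracy.* Importance weights collapse as the amount of observed information grows [2]. Particle flows [3] respond by moving the particles instead of weighting them.
* *Stiffness.* The curvature of the posterior can differ by many orders of magnitude between directions and between locations. A flow with a fixed metric must resolve the finest scale while crossing the coarsest.

De Melo, Maskell, Fasiolo and Daum [1] addressed both with a Langevin flow whose diffusion matrix is the inverse Hessian of the negative log-posterior. Related proposals are used in manifold and stochastic Newton MCMC [4, 5]. Their experiments suggest that few steps suffice. Their rule for the time horizon and step size, however, depends on global curvature bounds, which are the quantities that the Hessian is meant to remove. Moreover, their unadjusted flow does not in general have the posterior as its equilibrium (Section 3).

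In optimization, self-concordance gives an affine-invariant analysis of Newton's method [7]. In sampling, Chewi et al. [8] proved that the correctly specified Newton–Langevin *diffusion* converges at a universal rate. Implementable schemes have needed more. The scheme of Ahn and Chewi [9] calls for exact simulation of a state-dependent diffusion. The analysis of Li et al. [10] uses a condition that is not affine invariant. Both have cost polynomial in $1/\varepsilon$. The Metropolized schemes of Srinivasan, Wibisono and Wilson [11] take order $n^3$ steps under plain self-concordance, given a warm start and a bound on the gradient in the local norm. Better rates are known under further conditions on the metric [11, 12, 13].

Another line of work alternates between the state and an auxiliary variable. The proximal sampler [14, 15] does this with Gaussian noise. Gopi et al. [16] replaced the noise by an exponential family, so that the geometry is that of a log-Laplace transform. Their bounds, and later ones for such chains [17, 18], depend on a warmness parameter or a $\chi^2$-divergence. The logarithm of either is typically of order $n$ at a cold start.

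In this article we use a chain of this type as a discrete Newton–Langevin flow, and prove three results.

1. The chain contracts a Bregman transport cost whenever the potential is strongly convex relative to the log-Laplace transform (Theorem 2). Starting at the mode then costs only a logarithmic factor.
2. For every standard self-concordant potential, the flow can be run with $\tilde O(n^2)$ evaluations of the potential and its first two derivatives. Under strong self-concordance, $\tilde O(n)$ suffice (Theorem 3 and Corollary 4). No gradient bound, barrier parameter or fourth derivative is assumed.
3. For a Gaussian prior and scalar standard self-concordant sensors, each particle needs only polylogarithmically many matrix factorizations, after a warm-up of $\tilde O(\sqrt n)$ (Theorem 5). One-dimensional integrals and draws are treated as exact here.

To our knowledge these results are new. The chain itself is that of [16], and the transport cost was used for mirror Langevin dynamics in [9]. The proof of Theorem 2 combines a transport inequality from [20] with reasoning familiar from alternating minimization [21], and was also prompted by the analysis of Gibbs sampling in [22]. Polytopes have their own literature, including the recent [19]. We claim no improvement on such specialized results, with which Theorem 5 may overlap for logarithmic sensors.

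Section 2 sets up the problem and Section 3 examines the flow of [1]. Section 4 develops the new flow, and Section 5 specializes it to sensor networks. Section 6 gives examples and Section 7 concludes. The main proofs are in Appendix A.

## 2 The Measurement Update

We are given a posterior density
$$\pi(x)\propto p(y_k|x)\,p(x|y_{1:k-1})\propto e^{-\Phi(x)}$$
on an open convex set $\mathcal X\subseteq\mathbb R^n$. An *evaluation* at $x$ returns $\Phi(x)$, $\nabla\Phi(x)$ and $H(x)=\nabla^2\Phi(x)$, or reports that $x\notin\mathcal X$. We write
$$\|h\|_x^2=h^TH(x)h,\qquad \|g\|_{x,*}^2=g^TH(x)^{-1}g,\qquad \Phi_{\min}=\inf\Phi .$$
The Bregman divergence of a convex function $f$ is
$$B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle .$$

Suppose that $\Phi$ is $C^3$, that $H\succ0$, and that $\Phi\to\infty$ at $\partial\mathcal X$. Then $\Phi$ is *self-concordant with constant $M$* if
$$|\nabla^3\Phi(x)[h,h,h]|\le2M\|h\|_x^3\quad\text{for all }x,h.$$
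It is *standard* if $M=1$. We measure nonlinearity by a number $S\ge1$ such that, for all $x$ and $h$,
$$\big\|H(x)^{-1/2}\,\nabla^3\Phi(x)[h]\,H(x)^{-1/2}\big\|_F\le 2S\|h\|_x. \tag{2.1}$$
Whenever we assume (2.1), the three regularity conditions above are included.

Self-concordance with constant $M$ is equivalent to the same inequality with the operator norm and with $M$ in place of $S$ [7]. So (2.1) implies self-concordance with constant $S$, and every standard self-concordant potential satisfies (2.1) with $S=\sqrt n$. The case $S=1$ is *strong self-concordance* [12].

We call $x_0$ an *approximate mode* if $S\|\nabla\Phi(x_0)\|_{x_0,*}\le1/4$.

## 3 Particle Flow with a Hessian Metric

The flow of [1], in pseudo-time $\lambda$, is the Itô equation
$$dx=-\tfrac12H(x)^{-1}\nabla\Phi(x)\,d\lambda+H(x)^{-1/2}dw_\lambda. \tag{3.1}$$
It omits a drift term involving third derivatives [1, 6]. The effect of the omission has a closed form.

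**Proposition 1.** *The $C^1$ solutions with zero probability current of the Fokker–Planck equation of (3.1) are the multiples of $\det H\,e^{-\Phi}$. If $\mathcal X=\mathbb R^n$, the posterior is such a solution if and only if it is Gaussian.*

*Proof.* The rows of $(\det H)H^{-1}$ are divergence free, by Piola's identity. The current of $p=g\det H$ is therefore
$$-\tfrac12(\det H)H^{-1}(g\nabla\Phi+\nabla g),$$
which vanishes exactly when $g\propto e^{-\Phi}$. By the Jörgens–Calabi–Pogorelov theorem [23], a convex function on $\mathbb R^n$ with constant positive Hessian determinant is quadratic. ∎

For example, if $\Phi(x)=x-a\log x$ with $a>1$, this density has mean $a-1$, whereas the posterior mean is $a+1$. The discrepancy belongs to the equation itself and not to its discretization.

## 4 Primal–Dual Stochastic Particle Flow

### 4.1 Dynamics of Particles

Let $\varrho$ be a measure on $\mathbb R^n$ whose log-Laplace transform
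$$\psi(x)=\log\int e^{\langle x,v\rangle}\varrho(dv)$$
is finite on $\mathcal X$. A particle at $x$ draws a dual variable $v\sim q(\cdot|x)$ and then a new position from $\pi_v$, where
$$q(dv|x)=e^{\langle x,v\rangle-\psi(x)}\varrho(dv),\qquad \pi_v(x)\propto e^{\langle x,v\rangle-\psi(x)-\Phi(x)}. \tag{4.1}$$
These are the two conditionals of $\pi(dx)q(dv|x)$. The resulting kernel $\mathcal P$ therefore leaves $\pi$ invariant.

### 4.2 Convergence to the Stationary Solution

For a law $\mu$ on $\mathcal X$, define
$$\mathcal W(\mu)=\inf\{\mathbb E\,B_\psi(X_*,X):\ X_*\sim\pi,\ X\sim\mu\}.$$

**Theorem 2.** *Let $\Phi$ be convex and differentiable with $e^{-\Phi}$ integrable. Suppose that $\Phi-\alpha\psi$ is convex for some $\alpha>0$. Then every law $\mu$ on $\mathcal X$ satisfies*
$$\mathrm{KL}(\mu\mathcal P\,\|\,\pi)+(1+\alpha)\,\mathcal W(\mu\mathcal P)\le\mathcal W(\mu). \tag{4.2}$$
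*Consequently, for $L\ge1$,*
$$\mathrm{KL}(\mu\mathcal P^L\|\pi)\le(1+\alpha)^{1-L}\mathcal W(\mu).$$
*If $\mu$ is a point mass at a minimizer of $\Phi$, then $\mathcal W(\mu)\le n/\alpha$.*

Inequality (4.2) has no discretization error term and assumes no log-Sobolev inequality.

### 4.3 The Diffusion Matrix

We now choose $\varrho$ so that particles move in the Hessian metric. Let $\Phi^*$ be the Legendre transform of $\Phi$, fix $K>0$, and put
$$G(x,u)=\Phi(x)+\Phi^*(u)-\langle x,u\rangle,\qquad Z(x)=\int e^{-KG(x,u)}du.$$
Take $\varrho$ to be the image of $e^{-K\Phi^*(u)}du$ under $v=Ku$. Then $\psi=K\Phi+\log Z$. Indexed by $u$, the laws (4.1) become
$$q(u|x)=\frac{e^{-KG(x,u)}}{Z(x)},\qquad \pi_u(x)\propto\frac{e^{K\langle x,u\rangle-(K+1)\Phi(x)}}{Z(x)}. \tag{4.3}$$

For a Gaussian posterior, $Z$ is constant and one step is the exact solution of (3.1) over a pseudo-time
$$\Delta\lambda=2\log(1+1/K).$$
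We use this formula to define the step size in general.

### 4.4 Integration Method

For a large integer $\ell$, set
$$\theta=\ell^{-2},\qquad r=\sqrt{200(n+\ell)},\qquad K=(15Sr/\theta)^2,\qquad L=\lceil10K\ell\rceil+1. \tag{4.4}$$
With this $K$, both laws in (4.3) are close enough to local Gaussians for rejection sampling. The unknown factor $1/Z$ is produced by a randomly truncated geometric series, as in [24].

Let $\gamma$ be the standard Gaussian conditioned on $\mathbb B=\{|\xi|\le r\}$, and let $\operatorname{clip}(t)=\min(1,\max(0,t))$. For $x,c\in\mathcal X$, define
$$u_{x,c}(\eta)=\nabla\Phi(x)+K^{-1/2}H(c)^{1/2}\eta,\qquad z_{x,c}(\eta)=e^{|\eta|^2/2-KG(x,u_{x,c}(\eta))}.$$
A *Newton solve* means $\lceil2\log_2\ell\rceil$ undamped Newton steps. The value of $\Phi^*$ needed in $z_{x,c}$ is computed by a Newton solve started at $c$.

**Algorithm 1.** All variables $\xi,\eta$ below, with or without subscripts, are fresh draws from $\gamma$.

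*Initialization.* Draw $x$ uniformly from $\{\|x-x_0\|_{x_0}\le1/(4S)\}$.

*Steps.* Repeat the following $L$ times, then return $x$.

1. *Dual draw.* Draw a pilot $\eta_0$. Propose $\eta$ until one is accepted, with probability $\operatorname{clip}\big(z_{x,x}(\eta)/(2z_{x,x}(\eta_0))\big)$. Set $u=u_{x,x}(\eta)$.
2. *Local Gaussian.* Let $f=\Phi-\frac K{K+1}\langle u,\cdot\rangle$. Obtain $c$ by a Newton solve for $f$ started at $x$. Put
$$x_\xi=c+((K+1)H(c))^{-1/2}\xi,\qquad w(\xi)=e^{|\xi|^2/2-(K+1)f(x_\xi)}.$$
3. *Primal draw.* Draw pilots $\xi_0,\eta_0$, and put $z_0=z_{x_{\xi_0},c}(\eta_0)$. A proposal consists of $\xi$, an integer $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$, and $\eta_1,\dots,\eta_J$. Reject it if $J>2\ell$. Otherwise accept it with probability
$$\operatorname{clip}\Big(\frac{w(\xi)}{2w(\xi_0)}\Big)\prod_{i=1}^J\operatorname{clip}\Big(2-\frac{3z_{x_\xi,c}(\eta_i)}{2z_0}\Big).$$
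At the first acceptance, set $x=x_\xi$.

If a draw needs more than $10\ell$ proposals, or an evaluation point leaves $\mathcal X$, stop and return $x_0$.

### 4.5 Selection of Time Horizon and Step Size

**Theorem 3.** *There are universal constants $C_0,C$ with the following property. Let $\Phi$ satisfy (2.1) with $e^{-\Phi}$ integrable, let $x_0$ be an approximate mode, and let $\varepsilon\in(0,1/2)$. Put $\ell=\lceil C_0\log(2nS/\varepsilon)\rceil$. Then the output of Algorithm 1 is within $\varepsilon$ of $\pi$ in total variation, and the algorithm uses at most $CS^2n\,\ell^9$ evaluations.*

The time horizon is $T=L\Delta\lambda=O(\ell)$. Up to logarithms, the step size is $1/(S^2n)$. Independent runs give independent, equally weighted particles.

**Corollary 4.** *Let $\Phi$ be standard self-concordant with $e^{-\Phi}$ integrable. From any $x\in\mathcal X$, a sample within $\varepsilon$ of $\pi$ in total variation can be drawn with*
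$$O\big(\Phi(x)-\Phi_{\min}+n^2\log^9(2n/\varepsilon)\big)$$
*evaluations. If $\Phi$ is strongly self-concordant, $n^2$ can be replaced by $n$.*

*Proof.* Damped Newton steps reach an approximate mode in $O(1+\Phi(x)-\Phi_{\min}+\log\log 4S)$ evaluations [7]. Apply Theorem 3 with $S=\sqrt n$ or $S=1$. ∎

## 5 The Flow for Networks of Scalar Sensors

When the likelihood factorizes over sensors, each sensor can have its own dual variable. The step size then depends on $n$ only through logarithms. Let
$$\Phi(x)=\tfrac12(x-\hat x)^TP^{-1}(x-\hat x)+\sum_{j=1}^m\phi_j(a_j^Tx), \tag{5.1}$$
with nonempty domain, where $P\succ0$, $a_j\ne0$, and each $\phi_j$ is self-concordant on an open interval with constant $M\ge1$. By Section 6.1, (2.1) holds with $S=M$.

For $\beta\ge1$, write $\pi^\beta\propto e^{-\beta\Phi}$. Let $K_1,L_1$ be the values of $K,L$ in (4.4) for dimension one and $S=M$. Let $\psi_j$ be the transform of Section 4.3 for the scalar function $\beta\phi_j$, with parameter $K_1$. Then
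$$\psi(x)=\sum_j\psi_j(a_j^Tx)$$
is a log-Laplace transform. Its dual variable is $v=K_1\sum_ju_ja_j$, where the $u_j$ are independent scalar draws given $x$.

**A sensor step at inverse temperature $\beta$.** From $x$, with $t_j=a_j^Tx$:

1. Draw $v\sim q(\cdot|x)$.
2. Factorize $\Lambda=\beta\big(P^{-1}+K_1\sum_j\phi_j''(t_j)a_ja_j^T\big)$.
3. In the potential of $\pi_v$, keep each $g_j=\beta\phi_j+\psi_j$ on the interval $M\phi_j''(t_j)^{1/2}|t-t_j|\le1/2$. Outside it, continue $g_j$ by its second-order Taylor polynomial at the nearer endpoint. Call the resulting density $\tilde\pi$.
4. In coordinates where $\Lambda=I$, locate the mode of $\tilde\pi$ by $O(\ell)$ gradient steps. Sample from $\tilde\pi$ by the method of [25].

**Algorithm 2.** Start at $\beta=K+1$, with $K$ from (4.4) for dimension $n$ and $S=M$. Draw from $\pi^\beta$ by Steps 2 and 3 of Algorithm 1, taking $x=x_0$, $u=0$ and $J=0$. While $\beta>1$, replace $\beta$ by $\max\{1,(1-\frac1{2\sqrt n})\beta\}$ and take $L_1$ sensor steps. Then output the state after each of $N$ further blocks of $L_1$ steps.

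We count the following as exact unit operations: evaluating $\phi_j$, $\psi_j$ or their first two derivatives, and drawing $u_j$. These involve only one-dimensional integrals and one-dimensional log-concave laws.

**Theorem 5.** *Let $\Phi$ be as in (5.1), let $x_0$ be an approximate mode, and let $\varepsilon\in(0,1/2)$. Put $\ell=\lceil C_0\log(2nmMN/\varepsilon)\rceil$ for a sufficiently large universal $C_0$. Then the joint law of the $N$ outputs of Algorithm 2 is within $\varepsilon$ of $\pi^{\otimes N}$ in total variation. The algorithm takes*
$$O\big(M^2(\sqrt n+N)\,\ell^7\big)$$
*sensor steps. Each forms and factorizes one $n\times n$ matrix, and uses an expected $(m+n)n^{3/2}\ell^{O(1)}$ further operations.*

Up to logarithms, a sensor step thus costs $(m+n)n^2$ operations, as does a dense Kalman update in information form.

## 6 Examples

### 6.1 Sensors of Bounded Dimension

Let $\Phi$ be a positive definite quadratic plus $\sum_j\phi_j(A_jx)$. Suppose each $A_j$ has at most $n_y$ rows, and each $\phi_j$ is self-concordant with constant $M\ge1$.

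Stack the blocks $(\nabla^2\phi_j)^{1/2}A_jH^{-1/2}$ into a matrix $Q$, so that $Q^TQ\preceq I$. The matrix in (2.1) equals $Q^T\operatorname{diag}(E_j)Q$, where
$$\|E_j\|_F^2\le4M^2n_y\,(A_jh)^T\nabla^2\phi_j\,(A_jh).$$
Summing over $j$ shows that $S=M\sqrt{n_y}$ is valid. Theorem 3 gives $\tilde O(M^2n_yn)$ evaluations, whatever the number and geometry of the sensors.

A positive count $y$ with linear intensity gives $\phi(t)=t-y\log t$ and $M=1$. The dual draws of Section 5 are then affine images of gamma variables, and $\psi_j$ is explicit.

### 6.2 Poisson and Binary Observations

Log-linear Poisson and logistic sensors satisfy $|\phi_j'''|\le\phi_j''$. Take them in (5.1). The $E_j$ above are then scalars with $|E_j|\le|a_j^Th|$. Since $H^{-1}\preceq P$,
$$\|Q^T\operatorname{diag}(E_j)Q\|_F^2\le\sum_j(a_j^Th)^2\phi_j''\,a_j^TH^{-1}a_j\le\max_j(a_j^TPa_j)\,\|h\|_x^2 .$$
Theorem 3 therefore gives $\tilde O\big(n(1+\max_ja_j^TPa_j)\big)$ evaluations. The count does not depend on the observed values or on how many there are.

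To apply Theorem 5, let $A$ have rows $a_j^T$ and put $b=\|APA^T\|_{\rm op}$. Move $t^2/(4b)$ from the prior into each $\phi_j$. The remaining quadratic has Hessian at least $P^{-1}/2$, and the new $\phi_j$ are self-concordant with $M^2=\max(1,b/2)$. Here $b$ stays bounded on a growing grid if each sensor reads one site and the prior covariances are uniformly summable.

### 6.3 Linear Gaussian Dynamics

With linear dynamics, a nondegenerate Gaussian initial law and nondegenerate Gaussian noise, the trajectory $x_{0:k}$ has a Gaussian prior. Both examples apply to it, with $n$ equal to $k+1$ times the state dimension. The last block of a sampled trajectory is within $\varepsilon$ of the true filtering law. No stability assumption or approximation of the predictive density is needed, but the cost grows with $k$.

## 7 Conclusions and Future Work

Self-concordance alone suffices for a Hessian-guided particle flow with a logarithmic time horizon and a cost free of condition numbers. For scalar self-concordant sensors, the number of steps per particle after warm-up depends only logarithmically on the dimension.

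Three limitations remain. We have not shown that the exponent two in Corollary 4 is optimal. The results require log-concavity, so they do not cover the multimodal or skewed-$t$ examples of [1]. Finally, we have not proved a cost bound that is uniform in the filtering time.

## Appendix A: Proofs

### A.1 Contraction of the Flow

Write $F_{\min}=\inf F$. For convex $F$ and $0<t<1$, put
$$\Delta_t(a,b)=\frac{tF(a)+(1-t)F(b)-F((1-t)b+ta)}{t}\ \ge0.$$
If $F$ is differentiable at $b$, then $\Delta_t(a,b)\to B_F(a,b)$ as $t\to0$.

**Lemma 6.** *Let $X$ have density proportional to $e^{-F}$ on $\mathbb R^n$, with $F$ convex and possibly extended-valued. Then*
$$\mathbb Ee^{(F(X)-F_{\min})/2}\le2^n,\qquad \mathbb EF(X)-F_{\min}\le n.$$
*If $F$ is differentiable on an open domain containing $a$, then*
$$\mathbb EB_F(a,X)\le F(a)-\mathbb EF(X)+n.$$

*Proof.* A change of variables gives
$$\mathbb Ee^{F(X)-F((1-t)X+ta)}\le(1-t)^{-n}.$$
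By convexity the exponent is at least $t(F(X)-F(a))$. Letting $F(a)\to F_{\min}$ gives $\mathbb Ee^{t(F(X)-F_{\min})}\le(1-t)^{-n}$. Take $t=1/2$ for the first claim. Use Jensen's inequality and let $t\to0$ for the second.

Jensen's inequality in the display also gives
$$\mathbb E\Delta_t(a,X)\le F(a)-\mathbb EF(X)-\tfrac nt\log(1-t).$$
Fatou's lemma yields the third claim. ∎

The next inequality is from [20]. We include a proof that allows a general convex domain.

**Lemma 7.** *Let $\nu=e^{-F}$ be a probability density, with $F$ convex and differentiable on $\mathcal X$. Let $\sigma$ be a law on $\mathcal X$ with finite second moment. The optimal quadratic coupling $(Y,X)$ of $\sigma$ and $\nu$ satisfies*
$$\mathbb EB_F(Y,X)\le\mathrm{KL}(\sigma\|\nu).$$

*Proof.* Assume the right side is finite. Then $\mathbb EF(Y)<\infty$, by Lemma 6 and the variational formula for relative entropy.

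Let $\mathsf h$ denote differential entropy and put $X_t=(1-t)X+tY$. Nonnegativity of relative entropy, followed by concavity of $\mathsf h$ along displacement interpolation [26], gives
$$\mathbb EF(X_t)\ge\mathsf h(X_t)\ge(1-t)\mathsf h(X)+t\,\mathsf h(Y).$$
Now $\mathsf h(X)=\mathbb EF(X)$ and $\mathsf h(Y)=\mathbb EF(Y)-\mathrm{KL}(\sigma\|\nu)$. Hence $\mathbb E\Delta_t(Y,X)\le\mathrm{KL}(\sigma\|\nu)$. Apply Fatou's lemma. ∎

**Proof of Theorem 2.** Take any coupling $(X_*,X)$ of $\pi$ and $\mu$. Given the pair, draw $V\sim q(\cdot|X)$. Let $\mathcal I$ be the relative entropy of the law of $(X_*,V)$ with respect to $\pi(dx)q(dv|x)$. We expand $\mathcal I$ by the chain rule in both orders.

First condition on $X_*$, whose law is $\pi$. By convexity of relative entropy,
$$\mathcal I\le\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,q(\cdot|X_*)\big)=\mathbb EB_\psi(X_*,X).$$
The equality holds because $q(\cdot|x)$ has mean $\nabla\psi(x)$.

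Next condition on $V$:
$$\mathcal I=\mathrm{KL}(\mu q\,\|\,\pi q)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_*|V)\,\|\,\pi_V\big).$$
By data processing, the first term is at least $\mathrm{KL}(\mu\mathcal P\|\pi)$.

For the second term, $X_*$ has a finite conditional second moment almost surely, since $\pi$ is log-concave. Given $V$, couple $X_*$ with $X'\sim\pi_V$ as in Lemma 7. These couplings can be chosen measurably [27, Corollary 5.22]. The potential of $\pi_V$ is $\Phi+\psi$ plus an affine function, so the second term is at least
$$\mathbb EB_{\Phi+\psi}(X_*,X')\ge(1+\alpha)\,\mathbb EB_\psi(X_*,X')\ge(1+\alpha)\,\mathcal W(\mu\mathcal P).$$
The last step uses $X_*\sim\pi$ and $X'\sim\mu\mathcal P$.

Taking the infimum over the initial coupling proves (4.2), and iteration gives the decay. At a minimizer $\bar x$ we have $B_\psi(X_*,\bar x)\le\alpha^{-1}(\Phi(X_*)-\Phi_{\min})$, so Lemma 6 gives the last claim. ∎

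### A.2 Bounds for the Local Gaussian Approximations

**General assumptions.** The parameters are those of (4.4), and $\delta=e^{-\ell}$. The letter $C$ and the symbol $O$ hide universal constants, and $\ell$ exceeds a sufficiently large universal constant. This subsection assumes (2.1), but not integrability of $e^{-\Phi}$.

Since $S^2\Phi$ is standard self-concordant, the following facts hold [7, Sections 5.1–5.2]. Write $t=S\|h\|_x$.

* **(F1)** If $t<1$, then $x+h\in\mathcal X$ and $(1-t)^2H(x)\preceq H(x+h)\preceq(1-t)^{-2}H(x)$.
* **(F2)** If $x+h\in\mathcal X$, then $S^2B_\Phi(x+h,x)\ge t-\log(1+t)\ge t/2-1/4$.
* **(F3)** $\Phi^*$ is self-concordant on the open set $\nabla\Phi(\mathcal X)$ and infinite elsewhere. Also $\nabla^2\Phi^*(\nabla\Phi(x))=H(x)^{-1}$.
* **(F4)** Let $f$ be $\Phi$ minus a linear function, and let $\mathsf d_f(x)=S\|\nabla f(x)\|_{x,*}$. Then $\mathsf d_f(x)\le2S^2(f(x)-\inf f)+1/2$. If $\mathsf d_f(x)\le1/4$, then $f(x)-\inf f\le\mathsf d_f(x)^2$, and a Newton step stays in $\mathcal X$ and reduces $\mathsf d_f$ to at most $2\mathsf d_f^2$.

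Differentiating the identity in (F3) shows that $\Phi^*$ satisfies (2.1) with the same $S$. Since $G(x,u)=B_{\Phi^*}(u,\nabla\Phi(x))$, (F2) for $\Phi^*$ shows that $Z(x)<\infty$. By (F4), a Newton solve started with $\mathsf d_f\le1/4$ ends with both $\mathsf d_f$ and the error in value at most $2^{-\ell^2}$.

For functions on $\mathbb B$, define the seminorm
$$[R]=\inf\{t>0:\ \mathbb E_\gamma e^{|R-\mathbb E_\gamma R|/t}\le2\}.$$
The measure $\gamma$ satisfies the log-Sobolev and Poincaré inequalities with the standard Gaussian constants. In particular, $[R]\le C\operatorname{Lip}(R)$.

Call a $C^3$ function $R$ *admissible* if
$$|\nabla R(0)|\le\theta,\qquad \sup_{\mathbb B}\|\nabla^2R\|_F\le\theta,\qquad \sup_{\mathbb B}|\nabla\Delta R|\le\theta.$$

**Lemma 8.**

*(a) If $R$ is admissible, then $[R]\le C\theta$.*

*(b) Suppose $[R]\le C\theta$, and put $\rho=e^{-R}/\mathbb E_\gamma e^{-R}$. Then $\mathbb E_\gamma(\rho-1)^2=O(\theta^2)$. Outside an event of $\gamma$-probability at most $\delta^2$, we have $|R-\mathbb E_\gamma R|\le1/100$ and $|\log\rho|\le1/50$. Every event $A$ with $\gamma(A)=O(\delta^2)$ satisfies $\mathbb E_\gamma[(1+\rho)1_A]=O(\delta)$.*

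*Proof.* (a) For a unit vector $e$, the functions $\pm\partial_eR+\theta|\xi|^2/(2n)$ are subharmonic. The measure $\gamma$ is rotation invariant and $\mathbb E_\gamma|\xi|^2\le n$. The mean value inequality therefore gives $|\mathbb E_\gamma\nabla R|\le3\theta/2$.

The Poincaré inequality, applied to each coordinate of $\nabla R$, now gives $\mathbb E_\gamma|\nabla R|^2\le4\theta^2$. Since $|\nabla R|$ is $\theta$-Lipschitz,
$$\gamma\big(|\nabla R|\ge(2+t)\theta\big)\le e^{-t^2/2}.$$
Bobkov and Götze [28] showed that the log-Sobolev inequality with the Gaussian constant implies $\mathbb Ee^{g-\mathbb Eg}\le\mathbb Ee^{|\nabla g|^2}$. Applying this to $g=\pm R/(C\theta)$ proves (a).

(b) Put $g=R-\mathbb E_\gamma R$. Jensen's inequality gives $1\le\mathbb E_\gamma e^{-g}\le2^{C\theta}$. Hence
$$\mathbb E_\gamma(\rho-1)^2\le\mathbb E_\gamma(e^{-g}-1)^2\le\mathbb E_\gamma\, g^2e^{2|g|}=O(\theta^2).$$
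Markov's inequality gives $\gamma(|g|>1/100)\le2e^{-\ell^2/(100C)}\le\delta^2$, and $|\log\rho|\le|g|+C\theta$. The last claim follows from Cauchy–Schwarz. ∎

**Lemma 9.** *Let $F:\mathbb R^n\to(-\infty,\infty]$ be convex, with $|F(\xi)-F(0)-|\xi|^2/2|\le r^2/16$ on $\mathbb B$. Then*
$$\int_{\mathbb B^c}|\xi|^2e^{-F}\le\delta\int_{\mathbb B}e^{-F}.$$

*Proof.* Normalize so that $F(0)=0$. The integral over $\mathbb B$ is at least $\frac12(2\pi)^{n/2}e^{-r^2/16}$.

Outside $\mathbb B$, convexity gives $F(\xi)\ge7r|\xi|/16$. Since $|\xi|^2e^{-r|\xi|/8}\le1$, the left side is at most
$$e^{-3r^2/16}\int e^{-r|\xi|/8}d\xi\le e^{-3r^2/16}(2\pi en)^{n/2}(8/r)^n\le e^{-3r^2/16}(2\pi)^{n/2}.$$
The ratio of the two integrals is at most $2e^{-r^2/8}\le\delta$. ∎

The bound on $\mathbb B$ in Lemma 9 holds whenever $F-|\xi|^2/2$ is an admissible function plus a $C\theta$-Lipschitz one.

**Lemma 10.**

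*(a) If $\|x-c\|_c\le r/\sqrt K$, then $-\log z_{x,c}$ is admissible.*

*(b) In Step 2 of Algorithm 1, if $\sqrt{K+1}\,\|\nabla f(c)\|_{c,*}\le\theta$, then $-\log w$ is admissible.*

*(c) For all $x\in\mathcal X$,*
$$\tfrac K2H(x)\preceq\nabla^2\psi(x)\preceq2KH(x),\qquad\|\nabla\log Z(x)\|_{x,*}\le C\theta\sqrt K .$$

*Proof.* Condition (2.1) is affine invariant. Let $g$ satisfy it, in coordinates where $\nabla^2g(0)=I$. By (F1), for $|h|\le1/(4S)$ and unit $e$,
$$\|\nabla^3g(h)[e]\|_F\le2S(4/3)^3\le5S.$$
On this ball, therefore,
$$\|\nabla^2g(h)-I\|_F\le5S|h|,\qquad|\nabla\Delta g(h)|\le5S\sqrt n. \tag{A.1}$$

(a) Take $g(h)=\Phi^*(\nabla\Phi(c)+H(c)^{1/2}h)$. By (F1), the vector $h_0=H(c)^{-1/2}(\nabla\Phi(x)-\nabla\Phi(c))$ has norm at most $2r/\sqrt K$. The function $-\log z_{x,c}$ equals
$$Kg(h_0+\eta/\sqrt K)-|\eta|^2/2$$
plus an affine function, and its gradient at $0$ vanishes. On $\mathbb B$, the argument of $g$ has norm at most $3r/\sqrt K=\theta/(5S)$. So (A.1) gives the other two bounds.

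(b) Use the same argument with $g(h)=\Phi(c+H(c)^{-1/2}h)$, with $h_0=0$, and with $K+1$ in place of $K$. The gradient at $0$ is bounded by hypothesis.

(c) Write a draw from $q(\cdot|x)$ as $u_{x,x}(\eta)$. Conditioned on $\mathbb B$, the variable $\eta$ has law $\rho\gamma$, with $\mathbb E_\gamma(\rho-1)^2=O(\theta^2)$ by (a) and Lemma 8. By Lemma 9, the tails contribute $O(\delta)$ to its first two moments, and the same holds for the standard Gaussian. Cauchy–Schwarz now gives, for unit $e$,
$$\mathbb E\langle e,\eta\rangle=O(\theta),\qquad\mathbb E\langle e,\eta\rangle^2=1+O(\theta).$$
The claims follow from the identities
$$\nabla\log Z=\sqrt KH^{1/2}\,\mathbb E\eta,\qquad\nabla^2\psi=KH^{1/2}\operatorname{Cov}(\eta)H^{1/2}.\qquad ∎$$

### A.3 Bounds for the Time Horizon and Step Size

From now on, $C_0$ is large enough that $14n(K+1)\le e^\ell$.

**Lemma 11.** *Suppose that $\Phi(x)-\Phi_{\min}\le n\ell^2$. Then one iteration of Algorithm 1 from $x$ is within $O(\delta)$ of $\mathcal P(x,\cdot)$ in total variation, counting an early stop as an error.*

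*Proof.* We use the following observation. Suppose proposals $\xi\sim\gamma$ are accepted with probability $a(\xi)$, where
$$\mathbb E_\gamma|a-b\rho|=O(\delta) \tag{A.2}$$
for a density $\rho$ relative to $\gamma$ and a constant $b\in[1/4,1]$. Then an accepted proposal is within $O(\delta)$ of $\rho\gamma$. Also, $10\ell$ proposals all fail with probability at most $(4/5)^{10\ell}\le\delta$.

Assume for now that $\Phi^*$ is evaluated exactly.

*Dual draw.* Let $\rho\propto z_{x,x}$. By Lemmas 8 and 10, the pilot has $|\log\rho(\eta_0)|\le1/50$ except with probability $\delta^2$. Given such a pilot, clipping is inactive wherever $|\log\rho|\le1/50$. So Lemma 8(b) gives (A.2) with $b=1/(2\rho(\eta_0))$. By Lemma 9, the law of $u$ is within $O(\delta)$ of $q(\cdot|x)$.

*Local Gaussian.* We have
$$\nabla f(x)=\tfrac1{K+1}\nabla\Phi(x)+\tfrac K{K+1}(\nabla\Phi(x)-u).$$
By (F4), and because $\eta\in\mathbb B$,
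$$\mathsf d_f(x)\le\frac{2S^2n\ell^2+1}{K}+\frac{Sr}{\sqrt K}\le\frac14.$$
Hence $\mathsf d_f(c)\le2^{-\ell^2}$, and $R_0=-\log w$ is admissible by Lemma 10(b).

*Primal draw.* By Lemma 10(c) and (F1), the function $\zeta(\xi)=\log Z(x_\xi)$ is $C\theta$-Lipschitz on $\mathbb B$. In the coordinate $\xi$, the potential of $\pi_u$ is $|\xi|^2/2+R_0+\zeta$, which is convex by (4.1). By Lemma 9 it suffices to sample $\rho\gamma$, where now $\rho\propto e^{-R_0-\zeta}$.

Put $\bar z(\xi)=\mathbb E_{\eta\sim\gamma}\,z_{x_\xi,c}(\eta)$. The Jacobian of $\eta\mapsto u_{x_\xi,c}(\eta)$ does not depend on $\xi$. Lemmas 9 and 10(a) therefore give a constant $\kappa>0$ such that, uniformly on $\mathbb B$,
$$\bar z(\xi)=\kappa Z(x_\xi)(1+O(\delta)). \tag{A.3}$$

Call $\xi$ *good* if $R_0(\xi)$ and $\zeta(\xi)$ are both within $1/100$ of their means. Call $(\xi,\eta)$ *good* if, in addition,
$$\big|\log\big(z_{x_\xi,c}(\eta)/\bar z(\xi)\big)\big|\le1/50.$$
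By Lemma 8, the pilot pair is good except with probability $3\delta^2$. Condition on a good pilot pair.

For good $(\xi,\eta)$, both $w(\xi)/w(\xi_0)$ and $z_{x_\xi,c}(\eta)/z_0$ lie in $[e^{-1/10},e^{1/10}]$, so no clipping occurs. For good $\xi$, Lemma 8(b) in the variable $\eta$ shows that each factor of the product has mean
$$p(\xi)=2-\frac{3\bar z(\xi)}{2z_0}+O(\delta).$$
Averaging over $J$ gives $\sum_j2^{-j-1}p^j=1/(2-p)$. The cap on $J$ changes this by at most $\delta$. Thus, for good $\xi$,
$$a(\xi)=\frac{w(\xi)\,z_0}{3w(\xi_0)\,\bar z(\xi)}+O(\delta)=b\rho(\xi)+O(\delta),$$
where $b$ is a constant by (A.3). Evaluating at $\xi_0$ shows that $b\in[1/4,1/2]$. The bad $\xi$ contribute $O(\delta)$ to (A.2), by Lemma 8(b). So (A.2) holds.

*Evaluation of $\Phi^*$.* Each Newton solve for a value of $\Phi^*$ starts with decrement at most $3Sr/\sqrt K\le1/4$. Every $z$ is therefore computed with relative error $O(K2^{-\ell^2})=O(\delta^2)$. This changes each of the $O(\ell^2)$ clipped factors by $O(\delta^2)$, and the law of the iteration by $O(\delta)$. ∎

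**Proof of Theorem 3.** Let $\mu_0$ be the uniform law on the initial ellipsoid $\mathcal E$. By (F2) and the definition of an approximate mode,
$$S^2(\Phi(x)-\Phi(x_0))\ge\tfrac14\big(S\|x-x_0\|_{x_0}-1\big)\qquad(x\in\mathcal X). \tag{A.4}$$

*The exact chain stays in the level set.* Integrating (A.4) gives
$$\int e^{-\Phi}\le e^{-\Phi(x_0)+1/4}\,n!\,(16S^2)^n\operatorname{vol}(\mathcal E).$$
On $\mathcal E$, (F1) gives $\Phi\le\Phi(x_0)+1/4$. Hence $\mu_0\le e^{n\ell}\pi$. By invariance, $\mu_0\mathcal P^l\le e^{n\ell}\pi$ for every $l$. Lemma 6 then gives
$$\mu_0\mathcal P^l\big(\Phi-\Phi_{\min}>n\ell^2\big)\le e^{n\ell}2^ne^{-n\ell^2/2}\le\delta.$$

*The exact chain converges.* Take independent $X_*\sim\pi$ and $X_0\sim\mu_0$. By (F1), $\|\nabla\Phi(X_0)\|_{x_0,*}\le1/S$. Together with (A.4), this gives
$$B_\Phi(X_*,X_0)\le5(\Phi(X_*)-\Phi_{\min})+2.$$
So $\mathcal W(\mu_0)\le14Kn$, by Lemmas 6 and 10(c). Lemma 10(c) also allows $\alpha=1/(2K)$ in Theorem 2, which yields
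$$\mathrm{KL}(\mu_0\mathcal P^L\|\pi)\le14Kn\,e^{-4\ell}\le\delta^2.$$

*The algorithm follows the exact chain.* Couple the two step by step using Lemma 11, and apply Pinsker's inequality. The total error is $O(L\delta)$. Since $L=O(S^2n\ell^6)$, this is at most $\varepsilon$ for large $C_0$. Each iteration uses $O(\ell^2\log\ell)$ evaluations, which gives the stated count. ∎

### A.4 Proof of Theorem 5

We use the following consequence of [25]. Suppose that $I\preceq\nabla^2\Psi\preceq96I$ on $\mathbb R^n$ and that the minimizer of $\Psi$ is known. Then the density proportional to $e^{-\Psi}$ can be sampled within $\delta$ in total variation, with an expected $\sqrt n\,\mathrm{polylog}(n/\delta)$ evaluations of $\Psi$ and $\nabla\Psi$.

Fix $1\le\beta\le e^\ell$, and let $\mathcal P$ be the exact kernel (4.1) for $\pi^\beta$. Lemma 10(c) in dimension one gives
$$\tfrac12K_1\beta\phi_j''\le\psi_j''\le2K_1\beta\phi_j''. \tag{A.5}$$

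*Step 1: $\pi_v$ concentrates in a box.* Under $\pi_v$, the variable $a_j^Tx$ has a density $e^{-W}$ with $W-g_j$ convex, by Prékopa's theorem. Take $W$ lower semicontinuous. It tends to infinity at both ends of the domain of $\phi_j$, so it has a minimizer $\bar t_j$ in that domain. Put
$$\sigma_j=\frac1{M\phi_j''(\bar t_j)^{1/2}}.$$

By (F1) and (A.5), $g_j''\ge K_1/(4M^2\sigma_j^2)$ on the interval $|t-\bar t_j|\le\sigma_j/8$. Outside this interval, therefore,
$$W-W_{\min}\ge K_1/(512M^2)\ge2\ell^5.$$
By Lemma 6 and a union bound, the box
$$\mathcal B_v=\{x:\ |a_j^Tx-\bar t_j|\le\sigma_j/8\text{ for all }j\}$$
satisfies $\pi_v(\mathcal B_v)\ge1-2me^{-\ell^5}\ge1-\delta$.

*Step 2: the surrogate is accurate when $x\in\mathcal B_v$.* By (F1) and (A.5), the potential of $\tilde\pi$ has Hessian between $\Lambda/8$ and $12\Lambda$ everywhere. Define
$$\omega(x')=\max_jM\phi_j''(t_j)^{1/2}|a_j^T(x'-x)|.$$
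This function is $M/\sqrt{K_1}$-Lipschitz in the $\Lambda$-norm. By (F1), $\omega\le2/7$ on $\mathcal B_v$.

The densities $\tilde\pi$ and $\pi_v$ are proportional on $\{\omega\le1/2\}$. With $p=\tilde\pi(\omega\le2/7)>0$, Step 1 therefore gives
$$\tilde\pi(2/7<\omega\le1/2)\le2\delta p.$$
Apply the Poincaré inequality for $\tilde\pi$ to the function of $\omega$ that equals $1$ below $2/7$, equals $0$ above $1/2$, and is linear in between. This gives
$$p\,\tilde\pi(\omega>1/2)\le8\Big(\frac{14}3\Big)^2\frac{M^2}{K_1}\,2\delta p\le2\delta p.$$
Hence $\|\tilde\pi-\pi_v\|_{\rm TV}\le3\delta$.

*Step 3: a sensor step is accurate at stationarity.* Let $X\sim\pi^\beta$ and $V\sim q(\cdot|X)$. Given $V$, the law of $X$ is $\pi_V$. So $X\in\mathcal B_V$ except with probability $\delta$.

The gradient of the surrogate potential at $X$ is
$$\beta\nabla\Phi(X)+(\nabla\psi(X)-V).$$
In the $\Lambda^{-1}$-norm, the first term has mean at most $\sqrt\beta\,(2M^2n+1)$, by $\Lambda\succeq\beta H(X)$, (F4) and Lemma 6. The second has mean square $\mathbb E\operatorname{tr}(\Lambda^{-1}\nabla^2\psi)\le2n$. By Markov's inequality, the gradient has norm at most $e^{3\ell}$ except with probability $\delta$.

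In that case, $O(\ell)$ gradient steps reduce the norm below $\delta$. Subtracting the remaining linear term makes the point reached an exact minimizer. By strong convexity, this changes $\tilde\pi$ by $O(\delta)$ in total variation. The sampler of [25] now applies.

Thus, outside a set of pairs $(X,V)$ of stationary probability $2\delta$, the sensor step draws within $O(\delta)$ of $\pi_V$. After the factorization, each inner evaluation costs $O((m+n)n)$ operations. This gives the stated cost per step.

*Step 4: each block converges.* Let $\beta'\ge\beta$, and take independent $X_*\sim\pi^\beta$ and $X\sim\pi^{\beta'}$. Lemma 6 gives $\mathbb EB_\Phi(X_*,X)\le2n/\beta$. By (A.5) and Theorem 2 with $\alpha=1/(2K_1)$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal P^{L_1}(X,\cdot)\,\|\,\pi^\beta\big)\le4K_1n\,e^{-4\ell}\le\delta^2. \tag{A.6}$$

*Step 5: warm-up.* The first draw is within $O(\delta)$ of $\pi^{K+1}$. Indeed, Lemmas 9 and 10(b) apply with $f=\Phi$, and the analysis of the dual draw in Lemma 11 applies with $w$ in place of $z_{x,x}$.

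The cooling argument is that of [29]. Put $\mathcal Z(\beta)=\int e^{-\beta\Phi}$. By Prékopa's theorem,
$$\beta^n\mathcal Z(\beta)=\int e^{-\beta\Phi(x/\beta)}dx$$
is log-concave in $\beta$. If $\beta=(1-s)\beta'$ with $0\le s\le1/(2\sqrt n)$, it follows that
$$\int\frac{(\pi^{\beta'})^2}{\pi^\beta}=\frac{\mathcal Z((1+s)\beta')\,\mathcal Z((1-s)\beta')}{\mathcal Z(\beta')^2}\le(1-s^2)^{-n}\le\frac43.$$

This bound persists along the exact chain started from $\pi^{\beta'}$. By Cauchy–Schwarz, the exceptional set of Step 3 has probability $O(\sqrt\delta)$ at each step. Together with (A.6), this shows that one implemented block maps $\pi^{\beta'}$ to within $O(L_1\sqrt\delta)$ of $\pi^\beta$. Markov kernels contract total variation, so the errors of the $O(\sqrt n\,\ell)$ warm-up blocks add.

*Step 6: the outputs.* Start the exact chain from $\pi$, with $\beta=1$. By (A.6) and the chain rule, its $N$ outputs have relative entropy at most $N\delta^2$ with respect to $\pi^{\otimes N}$. By Step 3, implementing these blocks adds $O(NL_1\delta)$ in total variation.

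Since $L_1=O(M^2\ell^6)$, the algorithm takes $O(M^2(\sqrt n+N)\ell^7)$ sensor steps. Its total error is at most a constant times this number times $e^{-\ell/2}$, which is below $\varepsilon$ for large $C_0$. ∎
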